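# Coalitional Monotonicity of Entropic Solutions with Semivalue Weights; Inverse M-Matrices and Homogeneous Losses

Claude

*Autonomous unpublished manuscript*

SUMMARY. — We prove that the Charnes–Cooper entropic solution of a positive $n$-person game, with semivalue weights, is strictly coalitionally monotone. These weights include equal weights and the Shapley kernel. The proof rests on a class of inverse M-matrices obtained from a correlation inequality. We also classify the homogeneous, strictly convex losses, under a mild smoothness assumption, that give a monotone solution with equal weights for every $n$. They are the multiples of the beta-divergences of degrees $1\le d\le 2$. These run from Kullback–Leibler to least squares, and only the first always gives every player a positive payoff.

## 0. INTRODUCTION

In [1] Charnes and Cooper proposed to solve a cooperative game by Kullback–Leibler estimation. Let $N=\{1,\dots,n\}$, $n\ge2$, and let $g(S)>0$ be the worth of the nonempty coalition $S$. Write $s=|S|$ and $x(S)=\sum_{i\in S}x_i$, and consider

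$$\min\ \sum_S w(S)\,L\bigl(x(S),g(S)\bigr),\qquad x(N)=g(N),\quad x\ge0, \tag{0.1}$$

with positive weights $w(S)$. Sums over $S$ always run over the nonempty proper subsets of $N$. The *entropic solution* is the minimizer for the loss

$$L_1(u,\gamma)=u\ln(u/\gamma)-u+\gamma .$$

This is problem (4.4) of [1], with the sign convention of (4.1) there. It was offered as a counterpart, based on ratios, of the convex nucleus of Charnes and Kortanek [2].

We ask whether a player can lose under this solution because a coalition containing that player becomes more valuable. A solution is *coalitionally monotone* [3] if raising a single worth $g(T)$, possibly $g(N)$, never lowers the payoff of a member of $T$. We also ask which other losses give this property.

The property is a demanding one. Megiddo [4] showed that the nucleolus lacks it. Young [3] and Housman and Clark [5] showed that every core selection lacks it when $n\ge4$. Positive results for variants of the nucleolus are known on convex games [6] and for changes in $g(N)$ [7]. Least squares with weights depending on coalition size has the property. That solution is linear and has an explicit formula; see Charnes, Golany, Keane and Rousseau [8], Ruiz, Valenciano and Zarzuelo [9], and also [10].

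For nonlinear solutions, Yanovskaya [11] studied consistency of solutions based on ratios, and Naumova [12] derived a weighted entropy solution from a consistency axiom. Li, Liu, Yu and Low [13] proved a different monotonicity property for $\ell_p$ fits without the efficiency constraint: a player with nonnegative marginal contributions has a nonnegative value. We know of no earlier result on coalitional monotonicity of the entropic solution.

We use the *semivalue weights*

$$w(S)=\int_{[0,1]}p^{s-1}(1-p)^{n-s-1}\,d\xi(p), \tag{0.2}$$

where $\xi$ is a finite measure with $\xi((0,1))>0$. They are the least squares weights associated with the semivalues of [14]; see [9]. A point mass at $1/2$ gives equal weights. Lebesgue measure gives the Shapley kernel of [8]. The measure $(1-p)^{-n}dp$ on $[0,1/2]$ gives the per capita weights $1/s$.

For all these weights and every $n$, we show that raising $g(T)$ strictly raises the entropic payoff of each member of $T$ and strictly lowers that of each nonmember. The difficulty is to determine the signs of the entries of an inverse Hessian. Convexity alone does not determine them. Indeed, entropies of overlapping sums are used in demand theory to produce complementary goods [15].

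Section 1 proves the required sign theorem. Sections 2 and 3 apply it to a class of losses and to the entropic solution. Section 4 proves the converse classification for equal weights, and Section 5 discusses the hypotheses.

## 1. SIGNS OF AN INVERSE MATRIX

Call $\psi:(0,\infty)\to(0,\infty)$ *admissible* if $u\psi(u)$ is nondecreasing and

$$\psi(u)=\int_{[0,\infty)}e^{-tu}\,d\rho(t) \tag{1.1}$$

for a positive measure $\rho$. The functions $u^{d-2}$, $1\le d\le2$, are admissible. For $d<2$ take $d\rho=t^{1-d}dt/\Gamma(2-d)$, and for $d=2$ take a unit mass at $0$.

Let $\mu$ be a nonzero finite measure with compact support in $(0,1)$, and put $q=1-p$. Given $p$, let $\varepsilon_1,\dots,\varepsilon_n$ be independent Bernoulli variables of mean $p$. The symbol $\mathrm E$ denotes expectation over these variables followed by integration against $\mu$.

Fix $x>0$ and $\delta\ge0$ in $\mathbb R^n$. Put $X=\sum_kx_k\varepsilon_k$ and

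$$H=\mathrm E\bigl[\varepsilon\varepsilon^{\mathrm T}\psi(X)\bigr]+\operatorname{diag}(\delta). \tag{1.2}$$

Integrands containing $\psi(X)$ are taken to be zero at $\varepsilon=0$. The singleton terms make $H$ positive definite.

**THEOREM 1.** *If $\psi$ is admissible, then the off-diagonal entries of $H^{-1}$ are nonpositive and $H^{-1}\mathbf 1\ge0$.*

Thus $H$ is the inverse of a diagonally dominant M-matrix; see [16] for the general theory. To prepare the proof, define on $(0,1)\times[0,\infty)$

$$z_k=q+pe^{-tx_k},\qquad f_k=\frac{e^{-tx_k}}{z_k}=\frac1{p+qe^{tx_k}},\qquad d\nu=p^2\prod_{r\in N}z_r\;d\mu(p)\,d\rho(t).$$

Write $\langle\varphi\rangle=\int\varphi\,d\nu$. Each $f_k$ takes values in $(0,1]$, is nondecreasing in $p$, and is nonincreasing in $t$. By (1.1) and conditional independence,

$$H_{kl}=\langle f_kf_l\rangle\quad(k\ne l),\qquad h_k:=\langle f_k\rangle=\mathrm E\bigl[p\,\varepsilon_k\psi(X)\bigr]<\infty. \tag{1.3}$$

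The measure $\nu$ may be infinite, but every integrand used below is dominated by a linear combination of the $f_k$.

**LEMMA 1.** *Let $\varphi=f_k$, or $\varphi=f_k-f_l$ with $k\ne l$. Then for all $i,j$,*

$$\langle f_i\varphi\rangle\,\langle f_j\varphi\rangle\le\langle f_if_j\varphi\rangle\,\langle\varphi\rangle. \tag{1.4}$$

*Proof.* We have

$$f_k-f_l=\frac{q\,(e^{-tx_k}-e^{-tx_l})}{z_kz_l}.$$

So in both cases $\varphi$ has constant sign, and

$$|\varphi|\,d\nu=A(p)B(t)\prod_{r\in R}z_r\;d\mu\,d\rho$$

for some $A>0$, $B\ge0$ and $R\subseteq N$. If this finite measure is zero, there is nothing to prove. Otherwise normalize it to a probability measure. Then (1.4) says that $f_i$ and $f_j$ have nonnegative covariance.

This is a two-variable case of the Fortuin–Kasteleyn–Ginibre inequality [17]. We derive it from Chebyshev's inequality, which says that two functions of one real variable, monotone in the same sense, have nonnegative covariance.

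For $t<t'$, each ratio $z_r(p,t')/z_r(p,t)$ is nonincreasing in $p$. Hence the conditional law of $p$ given $t$ decreases stochastically with $t$. The conditional means of $f_i$ and $f_j$ are therefore nonincreasing in $t$, and so have nonnegative covariance. The conditional covariance given $t$ is also nonnegative, since both functions are nondecreasing in $p$. The law of total covariance gives (1.4). ∎

*Proof of Theorem 1.* For $K\subseteq N$, let $H_K$ be the principal submatrix on $K$ and $\Lambda_K$ its inverse. With vectors restricted to $K$, set

$$\sigma^K=\Lambda_K\mathbf 1,\qquad a^K=\Lambda_Kh,\qquad \alpha_K=\mathbf 1^{\mathrm T}a^K=h^{\mathrm T}\sigma^K.$$

We prove four assertions together by induction on $|K|$:

- (a) $\sigma^K\ge0$;
- (b) $a^K\ge0$;
- (c) $\alpha_K\le1$;
- (d) the off-diagonal entries of $\Lambda_K$ are nonpositive.

They are trivial for $K=\varnothing$. Let $K\neq\varnothing$ and assume them for every proper subset $J$ of $K$. By (b) and (c),

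$$0\le R_J:=\sum_{k\in J}a^J_kf_k\le1. \tag{1.5}$$

For $i\notin J$, write $b_i=(H_{ik})_{k\in J}$. By (1.3), $b_i\le h$ on $J$.

*Assertions (a) and (b).* Take $i\in K$ and $J=K\setminus\{i\}$. By block elimination, $(\Lambda_Ky)_i$ is a positive multiple of $y_i-b_i^{\mathrm T}\Lambda_Jy_J$. For $y=\mathbf 1$ this expression is

$$1-b_i^{\mathrm T}\sigma^J\ \ge\ 1-h^{\mathrm T}\sigma^J=1-\alpha_J\ \ge\ 0.$$

For $y=h$ it is

$$h_i-b_i^{\mathrm T}a^J=\langle f_i(1-R_J)\rangle\ge0.$$

*Assertion (c).* Put $X_K=\sum_{k\in K}x_k\varepsilon_k$ and

$$Y=X_K\psi(X)=\frac{X_K}{X}\cdot X\psi(X).$$

By admissibility, $Y$ is nondecreasing in each $\varepsilon_l$ with $l\in K$. Conditioning on $p$ and on the other variables gives $\mathrm E[\varepsilon_lY]\ge\mathrm E[pY]$ for these $l$.

Multiply the $k$th equation of $H_Ka^K=h$ by $x_k$ and sum over $k\in K$. Using (b), just proved, we obtain

$$\mathrm E[pY]=\sum_{l\in K}a^K_l\bigl(\mathrm E[\varepsilon_lY]+\delta_lx_l\bigr)\ge\alpha_K\,\mathrm E[pY].$$

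Since $\mathrm E[pY]>0$, this proves (c).

*Assertion (d).* Take distinct $i,j\in K$ and $J=K\setminus\{i,j\}$. The $\{i,j\}$ block of $\Lambda_K$ is the inverse of a positive definite $2\times2$ Schur complement. It therefore suffices to show that $b_i^{\mathrm T}\Lambda_Jb_j\le H_{ij}$.

Put $c_{kl}=-(\Lambda_J)_{kl}$ for $k\ne l$. For any $u,v\in\mathbb R^J$,

$$u^{\mathrm T}\Lambda_Jv=\sum_k\sigma^J_ku_kv_k+\sum_{k<l}c_{kl}(u_k-u_l)(v_k-v_l). \tag{1.6}$$

All the coefficients here are nonnegative by induction. Take $u=b_i$ and $v=b_j$, and apply Lemma 1 to every term. With $b_{ij}=(\langle f_if_jf_k\rangle)_{k\in J}$, a second use of (1.6) gives

$$b_i^{\mathrm T}\Lambda_Jb_j\ \le\ b_{ij}^{\mathrm T}\Lambda_Jh=\langle f_if_jR_J\rangle\ \le\ \langle f_if_j\rangle=H_{ij}.$$

This completes the induction. The theorem is (a) and (d) for $K=N$. ∎

## 2. MONOTONICITY OF THE MINIMIZERS

For a positive definite matrix $Q$, put

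$$\pi=\frac{Q^{-1}\mathbf 1}{\mathbf 1^{\mathrm T}Q^{-1}\mathbf 1},\qquad M=Q^{-1}-\frac{Q^{-1}\mathbf 1\mathbf 1^{\mathrm T}Q^{-1}}{\mathbf 1^{\mathrm T}Q^{-1}\mathbf 1}. \tag{2.1}$$

Then $M\mathbf 1=0$ and $M_{jj}>0$, and $\pi$ minimizes $v^{\mathrm T}Qv$ subject to $v(N)=1$. The system

$$Qv=y+\lambda\mathbf 1,\qquad v(N)=c \tag{2.2}$$

in the unknowns $v,\lambda$ has the unique solution $v=My+c\pi$. It follows that adding a nonnegative multiple of $\mathbf 1\mathbf 1^{\mathrm T}$ to $Q$ changes neither $M$ nor $\pi$.

Now let $\psi$ be admissible, let $F''=\psi$, and take the Bregman loss

$$L(u,\gamma)=F(u)-F(\gamma)-F'(\gamma)(u-\gamma). \tag{2.3}$$

Since $\psi(u)\le\psi(1)/u$ for $u\le1$, the function $F$ extends continuously to $0$. The objective in (0.1) is thus continuous and strictly convex, and has a unique minimizer. The choice $\psi(u)=1/u$ gives $L_1$.

**THEOREM 2.** *Take semivalue weights and a loss (2.3) with $\psi$ admissible. When $g(T)$ alone is increased, no member of $T$ loses and no nonmember gains in the solution of (0.1).*

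*The same holds with the constraints $x_i\ge g(\{i\})$ in place of $x\ge0$, on the class of games with $\sum_i g(\{i\})<g(N)$.*

*Proof.* Write the lower bounds in either problem as $x\ge\ell$. Suppose first that $\xi$ has compact support in $(0,1)$. Add the barrier $-\eta\sum_k\ln(x_k-\ell_k)$ to the objective, with $\eta>0$. The minimizer is then determined by $x>\ell$, $x(N)=g(N)$ and

$$\sum_{S\ni k}w(S)\bigl[F'(x(S))-F'(g(S))\bigr]-\frac{\eta}{x_k-\ell_k}=\lambda\qquad(k\in N). \tag{2.4}$$

With $\mathbf 1_S$ the indicator vector of $S$, the Hessian is

$$Q=\sum_Sw(S)\psi(x(S))\,\mathbf 1_S\mathbf 1_S^{\mathrm T}+\operatorname{diag}(\delta),\qquad\delta_k=\frac{\eta}{(x_k-\ell_k)^2}.$$

It is positive definite, so $x$ is continuously differentiable in $g$ by the implicit function theorem.

Take $d\mu=d\xi/(pq)$ in (1.2). Then $H-Q$ is the term for the grand coalition, a positive multiple of $\mathbf 1\mathbf 1^{\mathrm T}$. We may therefore compute $M$ and $\pi$ from $H$. Theorem 1 and (2.1) give

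$$\pi\ge0,\qquad M_{ij}\le0\quad(i\ne j). \tag{2.5}$$

Differentiate (2.4) and the efficiency constraint, and use (2.2). We find

$$\frac{\partial x}{\partial g(N)}=\pi,\qquad\frac{\partial x}{\partial g(T)}=\theta\,M\mathbf 1_T\quad(T\ne N),$$

where $\theta=w(T)\psi(g(T))>0$. If $T=\{k\}$ and $\ell_k=g(\{k\})$, then $\theta$ has the additional positive term $\delta_k$.

For $i\notin T$, (2.5) gives $(M\mathbf 1_T)_i\le0$. For $i\in T$, it gives $(M\mathbf 1_T)_i=-\sum_{j\notin T}M_{ij}\ge0$. Integration in $g(T)$ proves the assertion for the barrier problem.

As $\eta\to0$, the barrier minimizers converge to the original minimizer. Indeed, the barrier is bounded below on the feasible simplex and finite on a dense subset, so every limit point minimizes the original objective. The inequalities pass to the limit.

For general $\xi$, move the mass outside $[\tau,1-\tau]$ to the nearer endpoint of that interval, and let $\tau\to0$. The weights converge, so the objectives converge uniformly on the simplex. Their unique minimizers converge, and the inequalities again pass to the limit. ∎

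## 3. ENTROPIC SOLUTIONS AND COBB–DOUGLAS BALANCE

For the entropic solution the conclusion can be sharpened.

**THEOREM 3.** *Let $x$ solve (0.1) with $L=L_1$ and semivalue weights.*

(i) *The vector $x$ is the unique positive vector with $x(N)=g(N)$ for which the products*

$$\prod_{S\ni i,\ S\ne N}\left(\frac{x(S)}{g(S)}\right)^{w(S)},\qquad i\in N, \tag{3.1}$$

*are all equal.*

(ii) *When only $g(N)$ varies, $x$ is proportional to $g(N)$.*

(iii) *For $T\ne N$, the payoff $x_i$ is strictly increasing in $g(T)$ if $i\in T$, and strictly decreasing if $i\notin T$.*

*Proof.* Suppose $x_k=0$, and move from $x$ toward equal division. The term for $\{k\}$ has right derivative $-\infty$. Every other term is finite and convex along the segment, so its right derivative is less than $+\infty$. This contradicts optimality. Hence $x>0$, and (i) is the Lagrange condition.

Multiplying $x$ by a positive constant multiplies all the products (3.1) by the same factor, because $\sum_{S\ni i}w(S)$ does not depend on $i$. This proves (ii).

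For (iii), write $\gamma=g(T)$. By the implicit function theorem, $x_i$ is real analytic in $\gamma\in(0,\infty)$. By Theorem 2 it is monotone in the stated direction. It is therefore strictly monotone unless it is constant.

Up to a term independent of $x$, the objective is

$$\Phi(x)-w(T)\,x(T)\ln\gamma,$$

where $\Phi$ is bounded on the simplex and independent of $\gamma$. Consequently $x(T)\to0$ as $\gamma\to0$, and $x(N\setminus T)\to0$ as $\gamma\to\infty$. Each $x_i$ is positive and tends to zero at one end, so none is constant. ∎

## 4. "MECE" CLASSIFICATION OF LOSSES

By a *homogeneous loss* of degree $d\in\mathbb R$ we mean

$$L(u,\gamma)=\gamma^d f(u/\gamma), \tag{4.1}$$

where $f\in C^1(0,\infty)$, $f(1)=f'(1)=0$, and $f''$ exists and is continuous and positive except possibly at $1$. We set $f(0)=f(0+)$, allowing $+\infty$. Then (0.1) has a unique solution, which does not depend on the unit of payment. This class contains the smooth $f$-divergences ($d=1$), the corresponding functions of the ratio alone ($d=0$), and the powers $|u-\gamma|^d$ with $d>1$.

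Let $L_d$ be the loss (2.3) with $F''(u)=u^{d-2}$. These are the beta-divergences; see [18]. Each is homogeneous of degree $d$, and $L_2=(u-\gamma)^2/2$.

**THEOREM 4.** *With equal weights in (0.1), the homogeneous losses fall into three mutually exclusive and collectively exhaustive ("MECE") states.*

1. *$L$ is a positive multiple of $L_1$. The solution is coalitionally monotone for every $n$, and all payoffs are positive.*
2. *$L$ is a positive multiple of $L_d$ with $1<d\le2$. The solution is coalitionally monotone for every $n$, but in some game a player receives zero.*
3. *$L$ is any other homogeneous loss. For some $n$ the solution is not coalitionally monotone.*

We take $w\equiv1$ in this section. The proof uses a local test and a construction.

**LEMMA 2.** *Suppose the solution $x$ of (0.1) is positive. Suppose also that $L$ is $C^2$, with $L_{uu}>0$, near each $(x(S),g(S))$, $S\neq N$. Form $M$ and $\pi$ from*

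$$Q=\sum_Sw(S)L_{uu}(x(S),g(S))\,\mathbf 1_S\mathbf 1_S^{\mathrm T}.$$

*Coalitional monotonicity fails if $\pi_1<0$. It also fails if $M_{12}>0$ and $L_{u\gamma}(x(T),g(T))\ne0$ for $T=N\setminus\{2\}$.*

*Proof.* Implicit differentiation gives $\partial x/\partial g(N)=\pi$, which proves the first assertion. Since $M\mathbf 1=0$, it also gives

$$\frac{\partial x_i}{\partial g(T)}=w(T)\,L_{u\gamma}(x(T),g(T))\,M_{i2}.$$

Now $\sum_{i\in T}M_{i2}=-M_{22}<0$. If $M_{12}>0$, these derivatives therefore take both signs as $i$ runs over $T$. ∎

**LEMMA 3.** *Fix $d\in\mathbb R$ and distinct $\kappa_0,\kappa_1>0$. For all large even $n$ there is a family $\mathcal A$ of proper coalitions, invariant under a transitive group of permutations of $N$ and containing no coalition of size $n-1$, with the following property. If*

$$Q=\sum_Sc_S\mathbf 1_S\mathbf 1_S^{\mathrm T},\qquad c_S=\begin{cases}\kappa_1s^{d-2},&S\in\mathcal A,\\ \kappa_0s^{d-2},&S\notin\mathcal A,\end{cases}$$

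*then $M_{12}>0$.*

*Proof.* Let $n=2m$, and divide the players into pairs $\{1,2\},\{3,4\},\dots$. Let $Z=Z(S)$ be the number of pairs with exactly one member in $S$. Its mean over the coalitions of size $s$ is

$$\zeta_s=\frac{s(n-s)}{n-1}.$$

Let $\mathcal A$ consist of the coalitions with $(\kappa_1-\kappa_0)(Z-\zeta_s)>0$. This family is invariant under all permutations that preserve the pairing. It contains no coalition of size $n-1$, since there $Z=\zeta_s=1$.

Let $P$ be the permutation matrix that exchanges partners. By symmetry,

$$Q=\alpha I+\beta P+Q_{13}\mathbf 1\mathbf 1^{\mathrm T},\qquad\alpha=Q_{11}-Q_{13},\quad\beta=Q_{12}-Q_{13}.$$

On $\mathbf 1^\perp$ its eigenvalues are $\alpha\pm\beta>0$. The corresponding projections are $(I+P)/2-\mathbf 1\mathbf 1^{\mathrm T}/n$ and $(I-P)/2$. Hence

$$M_{12}=\frac{n-2}{2n(\alpha+\beta)}-\frac1{2(\alpha-\beta)},$$

which is positive exactly when $-(n-1)\beta>\alpha$.

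Counting ordered pairs of members of $S$ gives

$$nQ_{12}=\sum_Sc_S(s-Z),\qquad nQ_{12}+n(n-2)Q_{13}=\sum_Sc_S\,s(s-1).$$

Therefore

$$-(n-1)\beta=\frac{(n-1)^2}{n(n-2)}\,\Delta,\qquad \Delta:=\sum_Sc_S(Z-\zeta_s)=\frac{|\kappa_1-\kappa_0|}2\sum_Ss^{d-2}|Z-\zeta_s|.$$

The last equality holds because $Z-\zeta_s$ sums to zero over each size. Since $\alpha\le\sum_Sc_S$, it suffices to show that $\Delta>\sum_Sc_S$.

Choose a subset of $N$ uniformly at random. Then $n/4\le s\le3n/4$ except with exponentially small probability. Hence

$$2^{-n}\sum_Sc_S=O(n^{d-2}).$$

Also, $Z$ is binomial with parameters $m$ and $1/2$, while $\zeta_s\le(m+1)/2$. By the central limit theorem, the probability that $Z\ge m/2+\sqrt m$ has a positive limit. Thus

$$2^{-n}\Delta\ge c\,n^{d-2}\sqrt n$$

for some $c>0$ and all large even $n$. This proves the lemma. ∎

*Proof of Theorem 4.* Monotonicity in states 1 and 2 follows from Theorem 2, and positivity in state 1 from Theorem 3.

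For $L_d$ with $d>1$, take $n=2$, $g(N)=1$, $g(\{1\})=\tau$ and $g(\{2\})=2$. Along $x=(t,1-t)$, the derivative of the objective at $t=0$ is

$$\frac{2^{d-1}-1-\tau^{d-1}}{d-1}.$$

It is positive for small $\tau$, and player 1 then receives zero.

Now suppose that the solution for a homogeneous loss $L$ is monotone for every $n$. We show in three steps that $L$ is in state 1 or 2.

*Step 1: $L$ is a multiple of $L_d$.* For $u\ne\gamma$,

$$L_{uu}(u,\gamma)=u^{d-2}\kappa(u/\gamma),\qquad\kappa(r)=r^{2-d}f''(r).$$

The function $L_u(1,\gamma)$ is positive for $\gamma<1$ and tends to zero as $\gamma\to1$, so it is not constant on $(0,1)$. By homogeneity there is an $r_0>1$ such that $L_{u\gamma}\ne0$ whenever $u/\gamma=r_0$.

Suppose $\kappa(r_1)\ne\kappa(r_0)$ for some $r_1\ne1$. Take $\mathcal A$ from Lemma 3 with $\kappa_0=\kappa(r_0)$ and $\kappa_1=\kappa(r_1)$. Put $g(N)=n$, put $g(S)=s/r_1$ on $\mathcal A$, and put $g(S)=s/r_0$ on the other proper coalitions.

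By transitivity and uniqueness, the solution is $x=\mathbf 1$. Its Hessian is the matrix of Lemma 3, so Lemma 2 contradicts monotonicity. Thus $f''(r)=cr^{d-2}$ for all $r\ne1$, with $c>0$. Since $f\in C^1$ and $f(1)=f'(1)=0$, we have $L=cL_d$.

From now on take $L=L_d$ and $\psi(u)=u^{d-2}$. Then $L_{u\gamma}=-\psi(\gamma)\ne0$. Every $x>0$ is the solution of the additive game $g(S)=x(S)$, so Lemma 2 may be applied at any such $x$.

*Step 2: $d\le2$.* Suppose $d>2$. Take $n=m+1$ and $x=(1,1/m,\dots,1/m)$. For a uniformly random subset $S$ of $N$, let $\varepsilon_1$ indicate that $1\in S$, and let $\bar\varepsilon$ be the fraction of the last $m$ players who belong to $S$. By symmetry,

$$\pi(S)=\bar\varepsilon+\pi_1(\varepsilon_1-\bar\varepsilon).$$

The minimizing property of $\pi$ gives

$$\pi_1=-\frac{\mathrm E\bigl[\bar\varepsilon(\varepsilon_1-\bar\varepsilon)\psi(\varepsilon_1+\bar\varepsilon)\bigr]}{\mathrm E\bigl[(\varepsilon_1-\bar\varepsilon)^2\psi(\varepsilon_1+\bar\varepsilon)\bigr]}.$$

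The sets $\varnothing$ and $N$ contribute nothing to either expectation. As $m\to\infty$, the law of large numbers shows that the numerator tends to $[\psi(3/2)-\psi(1/2)]/8>0$. Hence $\pi_1<0$ for large $m$, and Lemma 2 gives a contradiction.

*Step 3: $d\ge1$.* Suppose $d<1$. Take $n=m+2$ and $x=(a,b,1,\dots,1)$. Let $K$ be the set of the last $m$ players, and put $v_i=\mathbf 1_{\{i\}}-\mathbf 1_K/m$ for $i=1,2$.

The second column of $M$ has sum zero and is constant on $K$. It therefore equals $M_{12}v_1+M_{22}v_2$. By (2.2), its image under $Q$ is $\mathbf 1_{\{2\}}$ plus a multiple of $\mathbf 1$, and so is orthogonal to $v_1$. Thus

$$M_{12}\,v_1^{\mathrm T}Qv_1+M_{22}\,v_1^{\mathrm T}Qv_2=0.$$

It suffices to make $v_1^{\mathrm T}Qv_2$ negative. With $j=|S\cap K|$ and $\varepsilon_i$ the indicator of $i\in S$,

$$v_1^{\mathrm T}Qv_2=\sum_S\Bigl(\varepsilon_1-\frac jm\Bigr)\Bigl(\varepsilon_2-\frac jm\Bigr)(a\varepsilon_1+b\varepsilon_2+j)^{d-2}.$$

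The term $S=\{2\}$ is zero. As $a\to\infty$ and $b\to0$, the sum tends to $m^{-2}$ times

$$\sum_{j=1}^m\binom mj j^{d-1}(2j-m). \tag{4.2}$$

Pair $j$ with $m-j$ for $1\le j<m/2$. Each pair contributes a nonpositive amount, because $j^{d-1}$ is decreasing. The pair with $j=1$ contributes

$$-m(m-2)\bigl(1-(m-1)^{d-1}\bigr).$$

The only nonzero unpaired term is $j=m$, which contributes $m^d<m$. So (4.2) is negative for large $m$. For such an $m$, with $a$ large and $b$ small, we have $M_{12}>0$, and Lemma 2 gives a contradiction. ∎

**COROLLARY 4.1.** *With equal weights, the entropic solution is the only solution (0.1) from a homogeneous loss that is coalitionally monotone for every $n$ and always gives positive payoffs. Among the $f$-divergences in (4.1), monotonicity for every $n$ alone characterizes it. Among the losses $|u-\gamma|^d$, $d>1$, only least squares is monotone for every $n$.*

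The same construction applies to the convex nuclei with which the entropic solution was compared in [1].

**COROLLARY 4.2.** *Let $L(u,\gamma)=\phi(\gamma-u)$, where $\phi\in C^2(\mathbb R)$ and $\phi''>0$. With equal weights, the solution of (0.1) is coalitionally monotone for every $n$ if and only if $\phi$ is quadratic.*

*Proof.* Suppose $\phi''(t_0)\ne\phi''(t_1)$. Apply Lemma 3 with $d=2$ and $\kappa_i=\phi''(t_i)$, and choose $C>\max(|t_0|,|t_1|)$. Put $g(N)=Cn$, put $g(S)=Cs+t_1$ on $\mathcal A$, and put $g(S)=Cs+t_0$ on the other proper coalitions. The solution is $C\mathbf 1$, and $L_{u\gamma}=-\phi''\ne0$. By Lemma 2, monotonicity fails.

Conversely, let $\phi$ be quadratic. Its linear part contributes a constant to the objective, since $\sum_Sx(S)=(2^{n-1}-1)g(N)$. Theorem 2 then applies. ∎

## 5. OTHER WEIGHTS AND CONSTRAINTS

Arbitrary positive weights are allowed in [1], but monotonicity needs some restriction on them. Take $n=4$, $g(S)=s$ and $L=L_1$. Give weight $4$ to $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$, and weight $1$ to the other coalitions. At the solution $x=\mathbf 1$, the vectors

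$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1)$$

are eigenvectors of the Hessian, with eigenvalues $7/3$, $16/3$ and $16/3$. Hence

$$M_{12}=\frac14\Bigl(\frac37-\frac38\Bigr)>0.$$

Lemma 2, whose proof holds for any positive weights, shows that this entropic solution is not monotone.

It is also suggested in [1] that further inequalities, such as those of the core, may be imposed. By Theorem 2, individual rationality can be imposed without losing monotonicity when $\sum_i g(\{i\})<g(N)$. The full core cannot be imposed in this way for $n\ge4$, by [3] and [5]. Their examples become positive games when a suitable additive game is added.

Two questions remain open here. We do not know whether Theorem 3 holds for all positive weights that depend only on coalition size. Also, the failure of monotonicity in state 3 of Theorem 4 is proved only for equal weights, and the list of monotone losses may be longer for other semivalue weights.
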